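# Reinforcement Learning with Uncalibrated Transition Predictions: A Stitching Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step predictions of future transitions allow a reinforcement learning (RL) agent to outperform every prediction-free policy. Existing learning guarantees rely on predictions that are exact, calibrated, or convertible into posterior transition laws. A black-box forecaster offers none of these. Without an error model, the generic methods for competing with a class $\Pi$ of prediction-aware policies have a cost that is linear in $|\Pi|$ or exponential in the horizon.

We show that no error model is needed. Consider an episodic problem with $S$ states, $A$ actions, $H$ steps and returns in $[0,1]$. The pairs formed by a prediction and the true transitions are independent across steps, and otherwise arbitrary and unknown. First, we give an algorithm that finds an $\epsilon$-optimal policy in any finite class $\Pi$ from $\widetilde O\big((SAH/\epsilon^2+S^2AH^6/\epsilon)\log|\Pi|\big)$ ordinary episodes. It uses no simulator, covers fixed-horizon and receding-horizon control, and has no dependence on the prediction horizon. Second, we prove that the leading term is minimax optimal. Third, we show that independence is essential: weakening it to one-dependence makes $\Omega(3^H)$ episodes necessary, even with two states.

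## 1 Introduction

Sequential decisions are often made with a forecast at hand. A storage operator sees predicted wind generation, and a router sees predicted congestion. Lu et al. (2025) model this by giving the agent in a Markov decision process (MDP) a prediction $\sigma_t$ of each of the next $K$ transition tables $\sigma_t^*$. They characterize the resulting value by a Bayesian Bellman equation and learn it with an algorithm called BOLA.

However, that equation uses each predicted row as the law of the next state. This is the true conditional law only if the predictor is *calibrated*, meaning that $\mathbb E[\sigma_t^*\mid\sigma_t]=\sigma_t$. The minimax theory of Lu et al. (2026) is also set in the calibrated model. In practice, a forecaster may be overconfident or biased, in ways that depend on the whole forecast. Can an agent learn to use such predictions when it knows nothing about their errors?

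Three obstacles stand in the way. First, the conditional law of $\sigma_t^*$ given $\sigma_t$ is an arbitrary function on a continuous space. It cannot be estimated, so the agent must compete with a policy class without any realizability assumption. Such *agnostic* RL is exponentially hard in general, even with a simulator (Krishnamurthy et al., 2025). Second, each step reveals only one row of the true table, and predictions need never repeat. An episode therefore cannot be replayed under another policy. Third, when $K\ge2$, a policy chooses its next state after seeing the prediction that will apply there. The data collected in each state carry an unknown selection bias. Appendix A reviews the literature.

This paper makes the following contributions.

**Learning without an Error Model.** We introduce BLEST (Blindfolded Exploration with Stitching). It explores by showing candidate policies *false* predictions, which removes the selection bias. It then evaluates all policies by stitching together single transitions from different episodes. Its leading cost is $\widetilde O(SAH\log|\Pi|/\epsilon^2)$ episodes for every prediction horizon (Theorem 1).

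**A Matching Lower Bound.** This cost is necessary already for policies that use one-step predictions, even if the MDP and the law of the predictions are known (Theorem 2). In the minimax sense, longer predictions carry no extra statistical cost at small $\epsilon$.

**The Role of Independence.** Our only distributional assumption is independence across steps. If it is weakened to one-dependence, the sample complexity becomes exponential in $H$ (Theorem 3).

## 2 Markov Decision Processes with Uncalibrated Predictions

In this section, we define the prediction model and the learning problem.

### 2.1 The Prediction Model

An episode has $H$ steps, a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, and a fixed initial state. At step $t$, the environment holds a random table
$$\sigma_t^*:\mathcal S\times\mathcal A\to\mathcal S\times[0,1].$$
Playing $a_t$ in state $s_t$ yields the outcome $y_t=\sigma_t^*(s_t,a_t)$, which consists of the next state $s(y_t)$ and a reward $r_t$. We write $s(y_0)$ for the initial state. The prediction $\sigma_t$ takes values in an arbitrary standard Borel space. Episodes are independent and identically distributed.

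**Assumption 1 (Independent Steps).** The pairs $(\sigma_t,\sigma_t^*)$, $t=1,\dots,H$, are independent.

**Remark.** The law of each pair is unknown and may depend on $t$. This includes the model $\sigma_t=\sigma_t^*+\varepsilon_t$ of Lu et al. (2025), with errors drawn independently from arbitrary laws $f_{\varepsilon_t\mid\sigma_t^*}$ and with any set of predictable actions. Within one step, rows and errors may be arbitrarily correlated. A prediction may also be a raw signal, such as a weather map.

### 2.2 Decision-Making and Learning Objectives

Predictions are disclosed on a fixed schedule. Before acting at step $t$, the agent has seen $\sigma_1,\dots,\sigma_t$ and a prescribed function of each later $\sigma_u$. In the fixed-horizon protocol, it sees the current block of $K$ predictions. In the receding-horizon protocol, it sees $\sigma_t,\dots,\sigma_{t+K-1}$. Revised forecasts are also covered: let $\sigma_u$ list all versions of the forecast for step $u$.

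A policy chooses $a_t=\pi_t(\sigma_{1:H},y_{1:t-1})$, where $\pi_t$ is measurable and uses only the disclosed information. The *record* of step $t$ is $o_t=(s_t,a_t,\sigma_t,y_t)$. An episode reveals $o_{1:H}$ and nothing else.

The return $R(o_{1:H})\in[0,1]$ is any known measurable function of the records, such as $\frac1H\sum_t r_t$ or $(1-\gamma)\sum_t\gamma^{t-1}r_t$. The Bayesian value $V^\pi=\mathbb E^\pi[R]$ averages over predictions and true transitions. Given a class $\Pi$, a policy $\widehat\pi$ is *$\epsilon$-optimal* if
$$V^{\widehat\pi}\ge\sup_{\pi\in\Pi}V^\pi-\epsilon .$$

## 3 Stitched Evaluation and Blindfolded Exploration

**Motivation.** The value of a policy depends on unknown conditional laws that cannot be estimated. We rewrite it as an integral against *joint* laws of single steps, and then show how to sample those laws.

### 3.1 A Product Formula for the Bayesian Value

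Let $\mu_t$ be the law of $\sigma_t$. Let $p_t(\cdot\mid s,a,\sigma)$ be the conditional law of $\sigma_t^*(s,a)$ given $\sigma_t=\sigma$. Define a measure on records, of total mass $SA$, by
$$\nu_t=\sum_{s,a}\delta_{(s,a)}\otimes\mu_t(d\sigma)\,p_t(dy\mid s,a,\sigma).$$
We write $\nu_I=\bigotimes_{t\in I}\nu_t$ and $\nu=\nu_{1:H}$. The product over all steps except $t$ is $\nu_{-t}$.

For a policy $\pi$, define the consistency indicators
$$e_t=\mathbf 1\{s_t=s(y_{t-1}),\ a_t=\pi_t(\sigma_{1:H},y_{1:t-1})\},\qquad c_u=e_1\cdots e_u,\qquad c_0=1 .$$
Thus $c_u$ is a function of $o_{1:u}$ and of the *suffix* $\sigma_{u+1:H}$. For fixed predictions and earlier outcomes, exactly one pair $(s_t,a_t)$ is consistent, so
$$\sum_{s_t,a_t}\int e_t\;p_t(dy_t\mid s_t,a_t,\sigma_t)=1. \tag{1}$$

Given all predictions, the tables are independent and the law of $\sigma_t^*$ depends only on $\sigma_t$. Moreover, $(s_t,a_t)$ is determined by the predictions and the earlier tables. Hence $c_H\,d\nu$ is the law of a trajectory of $\pi$, and
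$$V^\pi=\int c_H R\,d\nu. \tag{2}$$

### 3.2 Sampling without Selection Bias

For a fixed prediction sequence $w$, the *blindfolded policy* $\pi[h,w]$ runs the first $h-1$ steps of $\pi$ on the input $(\sigma_{1:h-1},w_{h:H})$. Its records have law $c_{h-1}\,d\nu_{1:h-1}$, with the suffix set to $w_{h:H}$.

The state it reaches at step $h$ is independent of $(\sigma_h,\sigma_h^*)$. Suppose it then plays a fixed action $a$. Conditionally on $s_h=s$, we observe an undistorted copy of $(\sigma_h,\sigma_h^*(s,a))$.

**Definition 1 (Cover and $m$-Sample).** Fix $\eta>0$. A *cover* assigns a number $\lambda_t(s)\in\{0\}\cup[\eta,1]$ to each $(t,s)$. If $\lambda_t(s)>0$, it also provides an *explorer* $\pi[t,w]$ that reaches $s$ at step $t$ with probability at least $\lambda_t(s)$.

An *$m$-sample* contains $\lceil m\lambda_t(s)\rceil$ copies of $(\sigma_t,\sigma_t^*(s,a))$ for every $(t,s,a)$, all independent. It defines
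$$\widehat\nu_t=\sum_{s:\lambda_t(s)>0}\ \sum_a\delta_{(s,a)}\otimes\big(\text{empirical law of these copies}\big).$$

Replacing $\nu$ by $\widehat\nu$ in Eq. (2) gives the *stitched estimator*. It is a weighted sum over all ways of choosing one stored record per step. Only an exponentially small fraction of these combinations may be consistent with $\pi$, but there are exponentially many combinations. Lemma 2 shows that the variance is only $O(H/m)$ once poorly covered trajectories are set aside.

## 4 BLEST: Blindfolded Exploration with Stitching

### 4.1 BLEST Algorithm Overview

**Exploration Stage.** The cover is built one step at a time. For each state, the algorithm searches for a policy and a false suffix that make this state as likely as possible.

**Evaluation Stage.** For each policy, the algorithm builds running estimates $M_t(o_{1:t-1})$ of the return. It then evaluates their increments separately. This lowers the variance from $O(H/m)$ to $O(1/m)$.

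The parameters are
$$\eta=\frac{\epsilon}{300SH^2},\quad m_0=\Big\lceil\frac{256H}{\eta}\Big\rceil,\quad m_1=\Big\lceil\frac{2H^2}{\eta}\Big\rceil,\quad m_2=\Big\lceil\max\Big\{\frac{40000}{\epsilon^2},\frac{H^3}{\eta}\Big\}\Big\rceil .$$
Let $B$ be the smallest odd integer above $C\log\frac{|\Pi|SAH}{\epsilon\delta}$, for a sufficiently large absolute constant $C$.

**Algorithm 1 (BLEST).**

*Exploration.* For $h=1,\dots,H$:

1. Record a pool of $\lceil B/\eta\rceil$ fresh prediction sequences. Collect $B$ fresh $m_0$-samples of steps $1,\dots,h-1$.
2. For each state $s$, policy $\pi\in\Pi$ and pool element $w$, let $U(s,\pi,w)$ be the median, over the $B$ samples, of
$$\int c_{h-1}\mathbf 1\{s(y_{h-1})=s\}\,d\widehat\nu_{1:h-1}\quad\text{with suffix }w_{h:H}. \tag{3}$$
3. Let $U^*(s)=\max_{\pi,w}U(s,\pi,w)$. If $U^*(s)\ge4\eta$, set $\lambda_h(s)=\min\{1,U^*(s)/4\}$ and use a maximizing $\pi[h,w]$ as the explorer. Otherwise set $\lambda_h(s)=0$.

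*Evaluation.* Repeat the following $B$ times. Each repetition uses fresh data, shared by all $\pi\in\Pi$.

4. Set $M_1=0$. For $t=1,\dots,H-1$, collect a fresh $m_1$-sample and define
$$\widehat\psi_t(o_t)=\frac1{8\lambda_t(s_t)}\int c_H\,(R-M_t)\,d\widehat\nu_{-t},\qquad M_{t+1}=\operatorname{clip}_{[0,1]}\big(M_t+\widehat\psi_t\big), \tag{4}$$
with $\widehat\psi_t=0$ where $\lambda_t(s_t)=0$. Set $M_{H+1}=R$ and $G_u=M_{u+1}-M_u$.
5. Collect a fresh $m_2$-sample and $n=Hm_2$ fresh prediction sequences $w^1,\dots,w^n$. Compute
$$\widehat V^\pi=\frac1n\sum_{j=1}^n\sum_{u=1}^H\Big[\int c_uG_u\,d\widehat\nu_{1:u}\quad\text{with suffix }w^j_{u+1:H}\Big]. \tag{5}$$

*Output.* Return a policy that maximizes $\overline V^\pi$, the median of its $B$ estimates.

To collect a batch of $B$ independent $m$-samples, the algorithm runs $4Bm$ episodes for each $(t,s,a)$ with $\lambda_t(s)>0$. These episodes follow the explorer and then play $a$. The first $B\lceil m\lambda_t(s)\rceil$ visits to $s$ at step $t$ are kept. If there are too few visits, the algorithm stops and fails.

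### 4.2 Sample Complexity Guarantees

The following theorem is our main result. Its proof is in Appendix B.

**Theorem 1 (Learning with Uncalibrated Predictions).** *Suppose Assumption 1 holds. Fix any disclosure schedule, any finite class $\Pi$, and $\epsilon,\delta\in(0,1/2]$. BLEST uses*
$$O\left(\Big(\frac{SAH}{\epsilon^2}+\frac{S^2AH^6}{\epsilon}\Big)\log\frac{|\Pi|SAH}{\epsilon\delta}\right)$$
*episodes. With probability at least $1-\delta$, it satisfies $|\overline V^\pi-V^\pi|\le\epsilon/2$ for all $\pi\in\Pi$, and its output is $\epsilon$-optimal.*

**Interpretation.** The bound does not depend on the prediction horizon, the prediction space, the action coverage or the size of the errors. It requires no Bellman structure from the policies or the return. For a discounted problem, truncate at $H=\widetilde O((1-\gamma)^{-1})$ and append to $\sigma_H$ any later predictions visible by then. For accuracy $\epsilon$ in the unnormalized value, the leading term becomes $\widetilde O\big(SA\log|\Pi|/((1-\gamma)^3\epsilon^2)\big)$ episodes.

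The result extends to infinite classes. The *behavior* of $\pi$ on a prediction sequence $w$ is the map $(t,y_{1:t-1})\mapsto\pi_t(w,y_{1:t-1})$. We assume the usual measurability conditions for uniform convergence.

**Corollary 1 (Parametric Planners).** *Suppose that, for every $n$, the class $\Pi$ has at most $(2n)^d$ joint behaviors on any $n$ prediction sequences, where $d\ge1$. Under Assumption 1, an $\epsilon$-optimal policy can be learned with high probability from $\widetilde O\big(d(SAH/\epsilon^2+S^2AH^6/\epsilon)\big)$ episodes.*

*In particular, if $K$ divides $H$, then $d=\widetilde O(S^3AK+SH)$ suffices for the union of the following classes:*

- *all prediction-free Markov policies;*
- *all BOLA planners, with arbitrary terminal values, rewards and unpredicted rows, and with an arbitrary linear recalibration of each predicted row.*

The proof is in Appendix C. Thus, for additive returns, polynomially many episodes suffice to match both the prediction-free optimum and the best recalibrated BOLA planner, whatever the forecaster's errors are.

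## 5 Analyzing the Limits of Learning

In this section, we show that the rate and the assumption of Theorem 1 are both needed. The two results hold for every disclosure schedule, and the learner may output a policy outside $\Pi$. The policies in $\Pi$ read only the current prediction. The proofs are in Appendix D.

**Theorem 2 (Minimax Lower Bound).** *Let $S\ge8$, $A\ge2$, $H\ge2\log_2S$, $N\ge(SAH)^{20}$ and $\epsilon\le1/8$. There are a class $\Pi$ of size $N$ and a family of environments satisfying Assumption 1 with the following property. Any learner that is $\epsilon$-optimal with probability at least $1/2$ in each environment needs*
$$\Omega\big(SAH\log N/\epsilon^2\big)$$
*episodes. In this family, the tables are i.i.d. with a known law, and so are the predictions.*

Theorems 1 and 2 therefore determine the minimax sample complexity over classes of size $N$. For constant confidence, $\epsilon\le1/(SH^5)$ and $N\ge(SAH/\epsilon)^{20}$, it is
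$$\Theta\big(SAH\log N/\epsilon^2\big)\quad\text{for every prediction horizon.}$$
Letting $N\to\infty$ also shows that no learner can compete with *all* policies at a cost independent of the predictor.

**Theorem 3 (Dependent Errors).** *For every $H\ge2$, there are a class with $\log|\Pi|\le28H$ and a family of environments with $S=2$ and $A=4$ such that:*

1. *The tables are i.i.d. with a known law, and so are the predictions.*
2. *The pairs $(\sigma_t,\sigma_t^*)$ are one-dependent: for each $t$, those before $t$ are independent of those after $t$.*
3. *Any learner that is $1/4$-optimal with probability at least $1/2$ in each environment needs at least $3^H/2$ episodes.*

## 6 Conclusion

We determined the minimax cost, at small target error, of learning to use transition predictions whose errors follow an arbitrary unknown law. Under independence across steps, neither calibration nor a simulator is needed, and the prediction horizon does not affect the rate.

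**Limitations and Future Directions.** The guarantees are statistical. A direct implementation of BLEST enumerates $\Pi$ and takes time exponential in $H$. The lower-order term in Theorem 1 has not been optimized. The lower bound uses an error law that varies with the step, so the factor $H$ might improve for stationary errors. Finally, blindfolded episodes can earn little reward, and we do not know whether square-root regret is attainable with a polynomial prefactor.

# Appendices

## A Related Literature

**RL with Transition Predictions.** Lu et al. (2026) prove minimax bounds for calibrated block predictions, using a generative model and prediction samples. Their model allows dependence within a block. Merlis (2024, 2026) gives regret bounds for exact one-step look-ahead and for adaptive batching. Pla et al. (2026a) plan and learn with a receding window of fixed depth, and treat noise through the posterior law of the successor given the forecast. In our setting, this posterior is unavailable and cannot be learned.

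**Exogenous Contexts.** The closest earlier approach is that of Kallus and Zhou (2022). They evaluate and learn policies offline when the agent reacts to a current exogenous context, by averaging that context into a marginal MDP. This corresponds to $K=1$. The reduction does not apply to a receding window with $K\ge2$, because the state is then correlated with the context. Pla et al. (2026b) also study current contexts, and use transition queries at decision time when the dynamics are unknown. Hindsight learning (Sinclair et al., 2023) replays observed inputs through known dynamics, whereas we see one row per step.

**Agnostic RL.** Testing each policy costs $\widetilde O(|\Pi|/\epsilon^2)$ episodes. Uniform exploration costs $\widetilde O(A^H\log|\Pi|/\epsilon^2)$, following the approach of Kearns et al. (1999). Exponential lower bounds are known in general (Krishnamurthy et al., 2016, 2025). The latter work obtains a polynomial bound for Block MDPs given both a local simulator and exploratory resets. Theorem 1 uses neither.

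**Techniques.** Assembling trajectories from single transitions appears in Fonteneau et al. (2010). Our estimator is a stratified product-form estimator (Kuntz et al., 2022), and Lemma 1 is the classical expansion of Hoeffding (1948). Layer-wise policy covers follow Du et al. (2019). Efroni et al. (2022) explore with policies that ignore irrelevant exogenous information. Equation (4) is a form of return redistribution (Arjona-Medina et al., 2019). The lower bounds adapt the tree of Domingues et al. (2021), bandits with expert advice (Seldin and Lugosi, 2016; Chase et al., 2025), and the familiar combination lock. The new ingredients are exploration with optimized false predictions and the variance bounds it makes possible.

## B Proof of Theorem 1

The proof has five steps. Until Step 5, we let each data collection continue until it has enough visits. By Section 3.2, the samples then have exactly the law in Definition 1. In particular, $\mathbb E\widehat\nu_t$ is the restriction of $\nu_t$ to $\{\lambda_t(s_t)>0\}$.

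**Step 1: Setting Aside Poorly Covered Trajectories.** Fix $\pi$. Set $b_0=1$ and define recursively
$$D_t(s,\sigma_{t:H})=\int b_{t-1}\mathbf 1\{s(y_{t-1})=s\}\,d\nu_{1:t-1},$$
$$b_t=b_{t-1}\,e_t\,\mathbf 1\{\lambda_t(s_t)>0,\ D_t(s_t,\sigma_{t:H})\le8\lambda_t(s_t)\}. \tag{6}$$
Thus $b_t\le c_t$, and $D_t\le1$ is the probability of reaching $s$ without having been discarded, given the suffix. These quantities are used only in the analysis.

Put $\bar b_u=b_ue_{u+1}\cdots e_H$, so that $c_H\ge\bar b_1\ge\dots\ge\bar b_H=b_H$. Let $\mathbb E_w$ denote expectation over a fresh suffix. Equation (1) gives
$$\int\bar b_u\,d\nu_{u+1:H}=\mathbb E_w[b_u]. \tag{7}$$
Summing the mass lost at each step, the total discarded probability is
$$\rho:=\int(c_H-b_H)\,d\nu=\sum_{t,s}\mathbb E_w\big[D_t(s,w)\mathbf 1\{D_t(s,w)>8\lambda_t(s)\}\big]. \tag{8}$$

**Step 2: Bounding the Variance of Stitching.** For a function $f$ of records indexed by $I$, and for $J\subseteq I$, define
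$$f_J=\int f\,d\nu_{I\setminus J},\qquad \|f_J\|_\lambda^2=\int\frac{f_J^2}{\prod_{t\in J}\lambda_t(s_t)}\,d\nu_J .$$
The last integral is taken over the set where the denominator is positive.

**Lemma 1 (Proof in Appendix B.1).** *Let $f$ be bounded, and suppose it vanishes whenever $\lambda_t(s_t)=0$ for some $t\in I$. For an $m$-sample,*
$$\int f\,d\widehat\nu_I-\int f\,d\nu_I=\sum_{\emptyset\ne J\subseteq I}Z_J,\qquad Z_J=\int f_J\,d\bigotimes_{t\in J}(\widehat\nu_t-\nu_t).$$
*Each $Z_J$ has mean zero and satisfies $\mathbb EZ_J^2\le m^{-|J|}\|f_J\|_\lambda^2$. Terms with different index sets are uncorrelated, even if they come from different functions.*

**Lemma 2 (Proof in Appendix B.2).** *Fix $u\le H$, a suffix and a bounded function $F(o_{1:u})$. Put $E=\int b_uF^2\,d\nu_{1:u}$. For nonempty $J\subseteq\{1,\dots,u\}$ and $j=\min J$,*
$$(b_u)_J\le8\lambda_j(s_j),\qquad \|(b_uF)_J\|_\lambda^2\le8\eta^{1-|J|}E. \tag{9}$$
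*If $m\eta\ge H$, the variance of $\int b_uF\,d\widehat\nu_{1:u}$ is at most $16HE/m$. The terms with $|J|\ge2$ contribute at most $8H^2E/(m^2\eta)$.*

**Step 3: Building the Cover.**

**Lemma 3 (Proof in Appendix B.3).** *The exploration stage returns a cover with $\rho\le9SH\eta$ for every $\pi\in\Pi$, except with probability at most*
$$HS|\Pi|\big(2\lceil B/\eta\rceil e^{-B/8}+e^{-B}\big).$$

Condition on such a cover. Our choice of $\eta$ gives $H\rho\le0.03\epsilon\le1/2$.

**Step 4: Evaluating One Policy.** Fix $\pi$ and one repetition of the evaluation stage. Define
$$F_t=R-M_t,\qquad \phi_t=(b_HF_t)_{\{t\}},\qquad v_t=\|\phi_t\|_\lambda^2,\qquad g_u=\int\bar b_uG_u^2\,d\nu .$$
Note that $|F_t|\le1$, $|G_u|\le1$ and $\sum_{u\ge t}G_u=F_t$.

**Lemma 4 (Proof in Appendix B.4).** *We have $\mathbb E\sum_tv_t\le24$ and $\mathbb E\sum_ug_u\le10$.*

**Lemma 5 (Proof in Appendix B.5).** *We have $\mathbb E|\widehat V^\pi-V^\pi|\le2H\rho+\sqrt{156/m_2}$.*

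**Step 5: Combining the Bounds.** Lemma 5 gives
$$\mathbb E|\widehat V^\pi-V^\pi|\le0.06\epsilon+0.0625\epsilon\le\epsilon/8 .$$
By Markov's inequality, one repetition errs by more than $\epsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$.

It remains to account for failed collections. With a valid explorer, $4Bm$ episodes give at least $4Bm\lambda_t(s)$ visits in expectation. Since $m\lambda_t(s)\ge1$, at most half this number is needed. A Chernoff bound gives a failure probability of at most $e^{-B/2}$. There are at most $2H$ batches, each with at most $SAH$ triples.

The total failure probability is therefore at most that of Lemma 3 plus $|\Pi|e^{-B/8}+2SAH^2e^{-B/2}$. This is at most $\delta$ when $C$ is large enough. The number of episodes is
$$O\Big(B\,SAH\,(Hm_0+Hm_1+m_2)+HB/\eta+BHm_2\Big)=O\Big(B\Big(\frac{SAH}{\epsilon^2}+\frac{SAH^4}{\eta}\Big)\Big).$$
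Substituting $\eta$ completes the proof. ∎

### B.1 Proof of Lemma 1

Expand $\bigotimes_t\big(\nu_t+(\widehat\nu_t-\nu_t)\big)$ to obtain the identity. For $t\in J$, the term $Z_J$ has conditional mean zero given the data of all other steps. This proves the claims about means and correlations.

For a bounded function $g(o_t)$ that vanishes where $\lambda_t(s_t)=0$, independence of the stored records gives
$$\mathbb E\Big(\int g\,d(\widehat\nu_t-\nu_t)\Big)^2\le\int\frac{g^2}{m\lambda_t(s_t)}\,d\nu_t .$$
Apply this inequality to one step of $J$ at a time, conditioning on the data of the remaining steps. ∎

### B.2 Proof of Lemma 2

We have $b_u\le b_j\prod_{j<t\le u,\ t\notin J}e_t$. Fix the records in $J$ and all predictions after step $j$. Integrate out $(s_t,a_t,y_t)$ for the indices in this product, in decreasing order. By Eq. (1), each integration removes one factor.

Since no index below $j$ belongs to $J$, what remains is
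$$\int b_j\,d\nu_{1:j-1}\le D_j(s_j,\sigma_{j:H})\,\mathbf 1\{D_j(s_j,\sigma_{j:H})\le8\lambda_j(s_j)\}\le8\lambda_j(s_j).$$
Averaging over the predictions outside $J$ proves the first inequality in Eq. (9).

By Cauchy–Schwarz, $(b_uF)_J^2\le(b_u)_J\,(b_uF^2)_J$. The first factor cancels $\lambda_j(s_j)$ in the norm, at the cost of a factor $8$. Each other weight is at least $\eta$. This proves the second inequality.

Let $q=H/(m\eta)\le1$. There are at most $H^k/k!$ sets of size $k$. By Lemma 1, they contribute at most $8\eta E\,q^k/k!$ to the variance. The remaining claims follow from $e^q-1\le2q$ and $e^q-1-q\le q^2$. ∎

### B.3 Proof of Lemma 3

Condition on the first $h-1$ iterations, and suppose their explorers are valid. This fixes the functions $D_h$.

Fix $s$, $\pi$ and a pool element $w$. Let $q$ be the probability that $\pi[h,w]$ reaches $s$, and let $D=D_h(s,w)$. The estimate (3) is nonnegative and has mean at most $q$. It therefore exceeds $4q$ with probability at most $1/4$.

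Replacing $c_{h-1}$ by $b_{h-1}$ can only decrease this estimate. By Lemma 2, the smaller estimate has mean $D$ and variance at most $\eta D/16$. If $D\ge\eta$, Chebyshev's inequality shows that it falls below $D/2$ with probability at most $1/4$. Hence, except with probability $2e^{-B/8}$,
$$U(s,\pi,w)\le4q\qquad\text{and}\qquad D\le\max\{\eta,\,2U(s,\pi,w)\}.$$

Suppose these inequalities hold for all $(s,\pi,w)$. The first shows that $U^*(s)\le4$ and that each new explorer is valid. The second shows that, on the whole pool,
$$D_h(s,w)\le8\max\{\lambda_h(s),\eta\}. \tag{10}$$

We now pass from the pool to a fresh suffix. For fixed $(s,\pi)$, let
$$z=\inf\{x:\mathbb P_w(D_h(s,w)>x)\le\eta\}.$$
Then $\mathbb P_w(D_h>z)\le\eta\le\mathbb P_w(D_h\ge z)$. The pool contains an element with $D_h\ge z$, except with probability $(1-\eta)^{B/\eta}\le e^{-B}$. When it does, a fresh suffix violates Eq. (10) with probability at most $\eta$.

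The $(h,s)$ term of Eq. (8) is then at most $\eta$ if $\lambda_h(s)>0$, and at most $9\eta$ otherwise. Sum over $(h,s)$ and take a union bound over the failure events. ∎

### B.4 Proof of Lemma 4

Let $Q=b_H\,d\nu$, a measure of mass at most one, and let $\|\cdot\|_Q$ be its $L^2$ norm. By Eq. (9), the marginal of $o_t$ under $Q$ has density at most $8\lambda_t(s_t)$ with respect to $\nu_t$. We abbreviate $\lambda_t(s_t)$ to $\lambda_t$.

Fix $t<H$ and condition on the data that define $M_t$. On $\{\lambda_t>0\}$, split $\widehat\psi_t=\psi+\zeta+\chi$, where
$$\psi=\frac{\phi_t}{8\lambda_t},\qquad \zeta=\frac{\int b_HF_t\,d\widehat\nu_{-t}-\phi_t}{8\lambda_t},\qquad \chi=\frac{\int(c_H-b_H)F_t\,d\widehat\nu_{-t}}{8\lambda_t}.$$

For the first term, $\int F_t\psi\,dQ=v_t/8$, and the density bound gives $\|\psi\|_Q^2\le v_t/8$. Hence
$$\|F_t-\psi\|_Q^2\le\|F_t\|_Q^2-v_t/8. \tag{11}$$

The second term has mean zero for each $o_t$. Apply Lemma 1 with $o_t$ fixed, then the density bound, and then Eq. (9). With sums over nonempty sets $J$ that do not contain $t$,
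$$\mathbb E\|\zeta\|_Q^2\le\frac18\sum_Jm_1^{-|J|}\big\|(b_HF_t)_{J\cup\{t\}}\big\|_\lambda^2\le\sum_J(m_1\eta)^{-|J|}\le\frac{2H}{m_1\eta}\le\frac1H. \tag{12}$$

For the third term, the density bound and $\mathbb E\widehat\nu_{-t}\le\nu_{-t}$ give
$$\mathbb E\int|\chi|\,dQ\le\int(c_H-b_H)\,d\nu=\rho. \tag{13}$$

Since $R\in[0,1]$, the map $x\mapsto(R-\operatorname{clip}_{[0,1]}x)^2$ is $2$-Lipschitz and at most $(R-x)^2$. Therefore $F_{t+1}^2\le(F_t-\psi-\zeta)^2+2|\chi|$. Combining Eqs. (11)–(13) and removing the conditioning,
$$\mathbb E\|F_{t+1}\|_Q^2\le\mathbb E\|F_t\|_Q^2-\mathbb Ev_t/8+1/H+2\rho .$$
We sum over $t<H$ and use $\|F_1\|_Q\le1$ and $H\rho\le1/2$ to obtain
$$\sum_{t<H}\mathbb Ev_t/8+\mathbb E\|F_H\|_Q^2\le3. \tag{14}$$
Equation (9) gives $v_H\le8\|F_H\|_Q^2$, which proves the first claim.

For $t<H$, we have $|G_t|\le\min\{1,|\widehat\psi_t|\}$, so $G_t^2\le2(\psi+\zeta)^2+2|\chi|$. Thus
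$$\mathbb E\|G_t\|_Q^2\le\mathbb Ev_t/4+2/H+2\rho .$$
Since $G_H=F_H$, Eq. (14) yields $\sum_t\mathbb E\|G_t\|_Q^2\le9$. Finally, $g_u\le\|G_u\|_Q^2+\rho$, which proves the second claim. ∎

### B.5 Proof of Lemma 5

Condition on the functions $M_t$ and write $m=m_2$. Let $\widetilde V$ be the estimate (5) with $b_u$ in place of $c_u$. Thus
$$\widetilde V=\frac1n\sum_jT(w^j),\qquad T(w)=\sum_u\int b_uG_u\,d\widehat\nu_{1:u},$$
where the $u$-th integral uses the suffix $w_{u+1:H}$.

**Bias.** By Eq. (7) and $|G_u|\le1$,
$$\mathbb E|\widehat V^\pi-\widetilde V|\le\sum_u\int(c_H-\bar b_u)\,d\nu\le H\rho .$$
Also, $\mathbb E\widetilde V=\sum_u\int\bar b_uG_u\,d\nu$, while $V^\pi=\sum_u\int c_HG_u\,d\nu$ by Eq. (2). Hence $|\mathbb E\widetilde V-V^\pi|\le H\rho$.

**Variance from the Suffixes.** The law of total variance gives
$$\operatorname{Var}\widetilde V\le\operatorname{Var}(\mathbb E_wT)+\mathbb E[T^2]/n .$$
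By Cauchy–Schwarz, Lemma 2 and $m\ge16H$,
$$\frac{\mathbb E[T^2]}{n}\le\frac Hn\sum_u\Big(1+\frac{16H}m\Big)g_u\le\frac2m\sum_ug_u. \tag{15}$$

**First-Order Terms.** Expand each summand of $\mathbb E_wT$ by Lemma 1. By Eq. (7), the terms with $J=\{t\}$ add up to $\int k_t\,d(\widehat\nu_t-\nu_t)$, where
$$k_t=\Big(\sum_{u\ge t}\bar b_uG_u\Big)_{\{t\}} .$$
The indicators $\bar b_u$ are nonincreasing in $u$, so the inner sum telescopes. It equals $F_t$ where $b_H=1$, equals $0$ where $\bar b_t=0$, and lies in $[-1,1]$ elsewhere. Consequently,
$$|k_t-\phi_t|\le(\bar b_t-b_H)_{\{t\}}\le(\bar b_t)_{\{t\}}\le8\lambda_t(s_t),$$
where the last step uses Eqs. (7) and (9). It follows that
$$\|k_t-\phi_t\|_\lambda^2\le8\int(\bar b_t-b_H)\,d\nu\le8\rho .$$
The first-order terms therefore have total variance at most
$$\frac1m\sum_t(2v_t+16\rho). \tag{16}$$

**Higher-Order Terms.** For each $u$, Lemma 2 and Jensen's inequality over $w$ bound the second moment of the terms with $|J|\ge2$ by $8H^2g_u/(m^2\eta)$. By Cauchy–Schwarz over $u$, their total variance is at most
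$$\frac{8H^3}{m^2\eta}\sum_ug_u\le\frac8m\sum_ug_u. \tag{17}$$

These terms are uncorrelated with the first-order terms. Adding Eqs. (15)–(17) and applying Lemma 4, the expected conditional variance is at most $(20+56+80)/m=156/m$. Together with the two bias bounds, this proves the lemma. ∎

## C Proof of Corollary 1

We use the following bound of Blumer et al. (1989). For a set family with growth function $\Gamma$, a sample of size $n\ge8/\epsilon$ misses some set of probability greater than $\epsilon$ with probability at most $2\Gamma(2n)2^{-\epsilon n/2}$.

Apply it to the sets of prediction sequences on which two policies behave differently. This family has $\Gamma(n)\le(2n)^{2d}$. Record $n=\widetilde O(d/\epsilon)$ prediction sequences, and keep one representative of each joint behavior. With high probability, every policy agrees with its representative outside a set of probability $\epsilon$. Their values then differ by at most $\epsilon$. Apply Theorem 1, with fresh episodes, to the at most $(2n)^d$ representatives, and rescale $\epsilon$.

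For the second claim, a recalibrated planner replaces each predicted row $\sigma_t(\cdot\mid s,a)$ by $\sigma_t(\cdot\mid s,a)W_{s,a}$, where $W_{s,a}$ is an $S\times S$ matrix. It has $p=O(S^3A)$ parameters in total. At the start of each block, it selects the best of $A^K$ action sequences, with a fixed rule for ties. The score of each sequence is a polynomial of degree at most $K+1$ in the parameters.

Its behavior on $n$ prediction sequences is thus determined by the signs of at most $\ell=nHSA^{2K}$ polynomials. By Warren's bound, $\ell$ polynomials of degree at most $K+1$ in $p$ variables have at most $(8e(K+1)\ell)^p$ sign patterns (Goldberg and Jerrum, 1995). Adding the $A^{SH}$ prediction-free Markov policies gives $d=\widetilde O(S^3AK+SH)$. ∎

## D Proofs of Theorems 2 and 3

Both results reduce to the following game. There are $M\ge2$ arms, $N\ge M^{20}$ hypotheses $\theta$, and a parameter $\Delta\in(0,1]$. In each round, fresh independent signals $X_\theta$ are drawn from known laws. Known functions $g_\theta(j)=g_\theta(j,X_\theta)\in[-1,1]$ satisfy, for every arm $j$,
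$$\mathbb Eg_\theta(j)=0,\qquad \frac1N\sum_\theta\mathbb Eg_\theta(j)^2\le v,\qquad\text{where }v\ge1/M .$$

The learner sees all signals and chooses an arm $j$. Under hypothesis $\theta$, it observes a sign $Y$ with mean $\Delta g_\theta(j)$. After $n$ rounds, it outputs a possibly randomized rule $\widehat\jmath$ that maps signals to arms. Let $\alpha_\theta=\mathbb E[g_\theta(\widehat\jmath(X))]$ be the advantage of this rule on fresh signals.

**Lemma 6 (Proof in Appendix D.3).** *If $n\le\log N/(100v\Delta^2)$, then $\mathbb P_\theta(\alpha_\theta\ge1/4)<1/3$ for some $\theta$.*

In both constructions, $\sigma_t=(\sigma_t^\theta)_\theta$ is uniform on $\mathcal A^N$, and $X_\theta=(\sigma_1^\theta,\dots,\sigma_H^\theta)$. This finite prediction space can be identified with a set of stochastic matrices. We show the learner and its output policy all predictions at the start of each episode, which can only help them.

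### D.1 Proof of Theorem 2

**Step 1: Constructing the MDP.** The agent starts in a waiting state. It may stay there or enter a deterministic binary tree of depth $D=\lfloor\log_2S\rfloor-2$, in which its actions select the branches. An action at a leaf leads to one of two absorbing states, *win* or *lose*. The return is the indicator of ending in *win*. This uses at most $S$ states.

A *cell* is a pair consisting of a leaf and a time in $\{D+2,\dots,H\}$. An *arm* is a pair consisting of a cell and an action. The number of arms satisfies $SAH/16\le M\le SAH$.

At every step, each leaf has a hidden uniform action $U$, independent across leaves and steps. Given $U$, the actions $a$ at that leaf win independently, with probabilities
$$\tfrac12\big(1+\Delta(\mathbf 1\{a=U\}-1/A)\big),\qquad\Delta=8\epsilon .$$

**Step 2: Planting a Useful Prediction.** Assign each $\theta$ a cell $\kappa_\theta$, as evenly as possible, and let $t_\theta$ be its time. In environment $\theta$, the hidden action of this cell equals $\sigma_{t_\theta}^\theta$. All other hidden actions are independent of the predictions. Assumption 1 holds, and the tables are i.i.d. with a law that does not depend on $\theta$.

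Policy $\pi_\theta$ goes to $\kappa_\theta$ and plays $\sigma_{t_\theta}^\theta$. In environment $\theta$, its value is at least $1/2+2\epsilon$. Let $\Pi=\{\pi_\theta\}$.

**Step 3: Reducing to the Game.** An episode uses at most one arm. If it uses none, we assign it an arbitrary arm, which reduces neither information nor return. An episode is then a round of the game with
$$g_\theta(\kappa,a)=\mathbf 1\{\kappa=\kappa_\theta\}\big(\mathbf 1\{a=\sigma_{t_\theta}^\theta\}-1/A\big).$$
Each cell holds at most a $2A/M$ fraction of the hypotheses, so we may take $v=2/M$.

The output has value at most $1/2+4\epsilon\alpha_\theta$. It is therefore $\epsilon$-optimal only if $\alpha_\theta\ge1/4$. Lemma 6 gives $n>M\log N/(12800\epsilon^2)$. ∎

### D.2 Proof of Theorem 3

Let the states be $\pm1$, with initial state $+1$. Let the next state at step $t$ be $s\,z_t(a)$, where $z_t\in\{\pm1\}^4$ has two entries of each sign. The return is $\mathbf 1\{s_{H+1}=1\}$. Set $N=4^{20H}$.

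Under a reference law, all $z_t$ and $\sigma_t$ are independent and uniform. Environment $\theta$ has density
$$1+\prod_{t=1}^Hz_t(\sigma_t^\theta)$$
with respect to this law. Integrating out any single $z_t$, or any single $\sigma_t$, gives density one. This proves the first two claims.

Policy $\pi_\theta$ plays $\sigma_t^\theta$ at every step, and has value $1$ in environment $\theta$. Let $\Pi=\{\pi_\theta\}$, so that $\log|\Pi|\le28H$.

Let $k(a,a')$ equal $1$ if $a=a'$ and $-1/3$ otherwise. Under the reference law, $\mathbb E[z_t(a')\mid z_t(a)]=k(a,a')z_t(a)$, and the observed signs $z_t(a_t)$ are independent and uniform given the predictions. The likelihood ratio of an observed episode is therefore
$$1+s_{H+1}\,g_\theta(a_{1:H}),\qquad g_\theta(a_{1:H})=\prod_tk(a_t,\sigma_t^\theta).$$

In every environment, the first $H-1$ observed signs are uniform and independent of the predictions. They can thus be treated as internal randomness of the learner. An episode is then a round of the game with arm $a_{1:H}$, outcome $Y=s_{H+1}$, $\Delta=1$ and $M=4^H$.

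For uniform $a'$, we have $\mathbb Ek(a,a')=0$ and $\mathbb Ek(a,a')^2=1/3$. So we may take $v=3^{-H}$. The output has value $(1+\alpha_\theta)/2$, and $1/4$-optimality requires $\alpha_\theta\ge1/2$. Lemma 6 gives $n>3^H\log N/100\ge3^H/2$. ∎

### D.3 Proof of Lemma 6

Let $x_\theta$ be fixed numbers, and let $h_\theta(j,X_\theta)\in[-1,1]$ have mean zero for each $j$. Bounding a maximum by a sum and using independence gives
$$\mathbb E\max_j\Big(\sum_\theta x_\theta h_\theta(j,X_\theta)\Big)^2\le M\sum_\theta x_\theta^2. \tag{18}$$

**Step 1: Truncating the Likelihood Ratios.** Let $g_{\theta,i}$ be the value of $g_\theta$ at the arm chosen in round $i$. Set
$$\tau=\frac{\log N}{4\Delta^2},\qquad I_{\theta,i}=\mathbf 1\Big\{\sum_{l<i}g_{\theta,l}^2<\tau\Big\}.$$
Let $\mathbb P'_\theta$ be the law under which $Y_i$ has mean $\Delta I_{\theta,i}g_{\theta,i}$. Let $\mathbb P_0$ be the law under which all signs are uniform. Their likelihood ratio after round $i$ is
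$$L_{\theta,i}=\prod_{l\le i}(1+\Delta I_{\theta,l}\,g_{\theta,l}Y_l).$$

Under $\mathbb P_0$, the process $L_{\theta,i}^2\exp\big(-\Delta^2\sum_{l\le i}I_{\theta,l}g_{\theta,l}^2\big)$ is a supermartingale. The sum in the exponent is at most $\tau+1$. Hence
$$\mathbb E_0L_{\theta,i}^2\le eN^{1/4}\le N^{1/2}. \tag{19}$$
Put $\beta=M^{1/2}N^{-1/4}\le M^{-9/2}$.

**Step 2: Showing That Truncation Is Rare.** For each arm, the process
$$Z_{j,i}=\frac1N\sum_\theta L_{\theta,i}\,\mathbb E[g_\theta(j)^2]$$
is a $\mathbb P_0$-martingale that starts at a value of at most $v$. By Eqs. (18) and (19), each increment has second moment at most $\Delta^2\beta^2$. Thus $\mathbb E_0\max_jZ_{j,i}\le v+\Delta\beta\sqrt{Mn}$ for $i\le n$.

Now apply Eq. (18) with $h_\theta=g_\theta^2-\mathbb Eg_\theta^2$ and $x_\theta=L_{\theta,i-1}/N$. This gives
$$\frac1N\sum_\theta\mathbb E'_\theta\,g_{\theta,i}^2=\mathbb E_0\,\frac1N\sum_\theta L_{\theta,i-1}\,g_{\theta,i}^2\le\beta+v+\Delta\beta\sqrt{Mn}\le3v .$$
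For the last step, note that $\Delta^2n\le M\log N/100\le MN^{1/4}$. Therefore $\Delta\beta\sqrt{Mn}\le M^{3/2}N^{-1/8}\le1/M\le v$.

By Markov's inequality, the event $\sum_{i\le n}g_{\theta,i}^2\ge\tau$ has average $\mathbb P'_\theta$-probability at most $3vn/\tau\le0.12$. Outside this event, $\mathbb P_\theta$ and $\mathbb P'_\theta$ coincide.

**Step 3: Bounding the Success Probability.** For any output rule, Eq. (18) gives
$$\sum_\theta\alpha_\theta^2=\mathbb E\sum_\theta\alpha_\theta\,g_\theta(\widehat\jmath(X))\le\Big(M\sum_\theta\alpha_\theta^2\Big)^{1/2}.$$
So at most $16M$ hypotheses have $\alpha_\theta\ge1/4$. By Cauchy–Schwarz and Eq. (19),
$$\frac1N\sum_\theta\mathbb P'_\theta(\alpha_\theta\ge\tfrac14)=\frac1N\,\mathbb E_0\sum_{\theta:\alpha_\theta\ge1/4}L_{\theta,n}\le4\beta<0.18 .$$
The average success probability under the original laws is therefore below $0.12+0.18<1/3$. ∎
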